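# SHARP WORST-CASE LIMITS OF CONFORMAL SCREENING FOR CATEGORICAL SYNTHETIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal screening keeps the prompt-induced distributions that pass a test against a real sample. In experiments, the retained distributions lie closer to the target than the sample does. We determine, with exact leading constants, how far a valid screen can guarantee this. We consider $k$ candidates, $n$ real observations, and $K\to\infty$ response categories with probabilities bounded below by a constant times $1/K$, where $n\ge K^3$ and $\sqrt K\ll\log k=O(K)$. Error is a smooth $f$-divergence, with or without Gaussian smoothing, in the worst case over candidate families and targets. We first prove a sharp lower bound for screens that examine each candidate separately, whatever their score or synthetic budget. We then show that, with enough synthetic data, conformal scores that use the whole family do better. One halves the average error of the retained set. Another handles $k^2$ candidates at the maximum error that separate screens incur with $k$. Matching examples show that no valid screen improves on either. Without smoothing, the thresholds for beating the empirical distribution are $(4/3)^{K/2}$ candidates for separate screens, $(4/3)^K$ for the worst member retained by a joint screen, and $2^{K/2}$ for its average member.

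## 1 INTRODUCTION

Survey responses generated by a large language model can differ systematically from those of the population it is asked to imitate (Santurkar et al., 2023). Anonymous (2027), henceforth the source paper, addresses this by testing each of finitely many prompt-induced distributions against a real sample. A Monte Carlo rank test (Dwass, 1957) retains a correct candidate with probability at least $1-\alpha$, and a power bound excludes any single candidate that is sufficiently far away.

The source paper also reports that the retained candidates are closer to the target than the empirical distribution of the real sample. It measures this by their average divergence, called the *controlled divergence*. Its theory does not cover this quantity, which depends on the entire retained set. We ask how small the average and the maximum divergence can be made subject to validity.

Earlier work gives the order of magnitude of such errors. Aggregating $k$ candidates into a point estimate costs order $(\log k)/n$ (Tsybakov, 2003; Leung & Barron, 2006). Honest confidence balls can be placed around an estimator by estimating its loss (Li, 1989; Baraud, 2004; Cai & Low, 2006; Robins & van der Vaart, 2006), but two points of a ball can be twice its radius apart. Work on finite families includes exact identification (Krishnamurthy, 2015) and confidence sets for the best model (Kim & Ramdas, 2025). Comparing a retained set with the empirical distribution requires its exact leading constant, which to our knowledge these results do not provide.

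The constants are governed by the Gaussian rate–distortion curve. That curve is known to limit the average estimation error of a code (Guo et al., 2005; Bustin & Shamai, 2013). We combine a pathwise version of this connection, based on Duncan (1970), with the hold-out principle of Robins & van der Vaart (2006). Our examples use soft covering (Wyner, 1975; Cuff, 2013). Under Assumption 1 below, our contributions are as follows.

- **A barrier for separate screening.** We find the optimal worst-case error of screens that decide on each candidate separately. The lower bound covers the source procedure for every score, reference size, and number of calibration batches.
- **Joint screens that pass the barrier.** With enough synthetic data, one joint screen halves the controlled divergence. Another squares the number of candidates that can be handled at a given maximum divergence. Both have finite-sample validity.
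- **Matching examples.** No valid screen improves either leading constant, even if it knows every candidate distribution exactly.

## 2 PRELIMINARIES

**Notations.** Responses lie in a set $\Omega\subset\mathbb R^q$ of $K$ points with pairwise distances at least one. The target sample $\mathcal Z_t$ consists of $n$ i.i.d. draws from $P_t$ and has empirical measure $P_{t,n}$. The candidates are $P_s^\theta$, $\theta\in\Theta$, with $|\Theta|\le k$. We write
$$\mathcal P_b=\{P:P(z)\ge b/K\text{ for all }z\in\Omega\}.$$

We measure error by
$$D(P'\|P)=D_f(P'*\varphi_\sigma\,\|\,P*\varphi_\sigma),$$
where $\varphi_\sigma$ is the Gaussian kernel and $\sigma=0$ means no smoothing. The convex function $f$ is twice continuously differentiable near one, with $f(1)=0$ and $f''(1)=1$. The KL divergence is an example.

Near a fully supported $P$, this divergence is described by the symmetric matrix $A_P$ with
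$$h^\top A_Ph=\int\frac{\big(\sum_z h_z\sqrt{P(z)}\,\varphi_\sigma(y-z)\big)^2}{(P*\varphi_\sigma)(y)}\,dy .$$
For $\sigma=0$, set $A_P=I_K$. If $\lambda_i$ are the eigenvalues of $A_P$, define
$$\Phi_P(s)=\max\Big\{\sum_i\lambda_iu_i:\ 0\le u_i<1,\ -\tfrac12\sum_i\log(1-u_i)\le s\Big\}.\tag{1}$$
This is the part of the variance of $\mathcal N(0,A_P)$ that can be described with $s$ nats (Cover & Thomas, 2006). Without smoothing, $\Phi_P(s)=K(1-e^{-2s/K})$.

A conformal screen draws, for each candidate, a reference sample of size $N$ and $m$ calibration batches of size $n$. It computes a target score $S_t^\theta$ and calibration scores $S_i^\theta$. We use the conservative rank
$$Q^\theta=\frac{\#\{i:S_i^\theta<S_t^\theta\}}{m+1},\qquad \Theta^*=\{\theta:Q^\theta<1-\alpha\}.\tag{2}$$

## 3 SEPARATE AND JOINT SCREENING

### 3.1 SCREENS AND LOSSES

A *screen* is any measurable randomized rule that maps the candidate distributions and $\mathcal Z_t$ to a set $\Theta^*\subseteq\Theta$. It may depend on $K$, $n$, and $k$. It is *valid* if $\mathbb P(\theta\in\Theta^*)\ge1-\alpha$ whenever $P_s^\theta=P_t$.

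A screen is *separate* if its decision on $\theta$ is $g(P_s^\theta,\mathcal Z_t,U,U_\theta)$ for a single function $g$, a shared random seed $U$, and i.i.d. private seeds $U_\theta$. Algorithm 1 of the source paper is separate: the private seed generates its synthetic samples and breaks ties. An unrestricted screen is called *joint*.

We study the population controlled divergence and the maximum divergence,
$$D_{\rm ctrl}=\frac1{|\Theta^*|}\sum_{\theta\in\Theta^*}D(P_s^\theta\|P_t),\qquad D_{\max}=\max_{\theta\in\Theta^*}D(P_s^\theta\|P_t).$$
Both are zero when $\Theta^*=\varnothing$. The target need not be a candidate.

### 3.2 JOINT SCREENING PROCEDURES

Our screen for $D_{\max}$ reveals the data in stages. Each stage produces a short list of candidates and a center. With high probability, a correct candidate is either on the list or near the center. The first list contains every candidate and the last is empty.

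When a correct candidate leaves the list, it is therefore both on the preceding short list and near the current center. The screen tests such candidates against the unused data, in their direction from the center. The size of the list limits how many wrong candidates can pass by chance.

Our screen for $D_{\rm ctrl}$ divides the candidates near one center into a bounded number of groups. It tests the average error of each group on held-out data. Appendices B and D.3 specify both procedures.

## 4 THEORETICAL GUARANTEES

**Assumption 1** *The quantities $q,\sigma,f$, $\alpha\in(0,1)$, and $b\in(0,1/2)$ are fixed. As $K\to\infty$, we have $n\ge K^3$, $(\log k)/\sqrt K\to\infty$, and $\log k=O(K)$.*

We show that the optimal worst-case loss is asymptotic to $\Gamma_{P_t}/(2n)$, with $\Gamma$ as in Table 1.

Table 1: The three cases and their constants.

| Case | Screens | Loss | $\Gamma_P$ | Value for $\sigma=0$ |
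|---|---|---|---|---|
| (S) | separate | $D_{\rm ctrl}$ or $D_{\max}$ | $4\Phi_P(\log k)$ | $4K(1-k^{-2/K})$ |
| (M) | joint | $D_{\max}$ | $4\Phi_P(\frac12\log k)$ | $4K(1-k^{-1/K})$ |
| (C) | joint | $D_{\rm ctrl}$ | $2\Phi_P(\log k)$ | $2K(1-k^{-2/K})$ |

### 4.1 LOWER BOUNDS

**Theorem 1** *Suppose Assumption 1 holds. Fix a case in Table 1, a number $\eta\in(0,1)$, and a sequence $P_0\in\mathcal P_{2b}$. For every sequence of valid screens of the stated type, there are families of at most $k$ candidates and targets $P_t$ such that*
$$\mathbb P\big(2n\cdot\mathrm{loss}\ge(1-\eta)\Gamma_{P_t}\big)\ge1-\alpha-o(1).$$
*The candidates and targets belong to $\mathcal P_b$ and have probabilities $(1+o(1))P_0(z)$, uniformly in $z$.*

The proof, in Appendices C and D.2, couples a target and a distant candidate so that the same data form a correctly distributed sample from each. Validity then forces the screen to retain the distant candidate. Screens are given the candidate distributions exactly, so additional synthetic data cannot remove the obstruction.

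### 4.2 ATTAINMENT WITH FINITE-SAMPLE VALIDITY

**Theorem 2** *Fix a case in Table 1 and $\eta>0$. There is a conformal screen of the form (2) and of the stated type that accesses the candidates only through samples and is valid for all $n,N,m$. If Assumption 1 holds, $N\ge nK^3$, and $m\ge\log k$, then*
$$\mathbb P\big(2n\cdot\mathrm{loss}\le(1+\eta)\Gamma_{P_t}\big)\to1,$$
*uniformly over targets in $\mathcal P_b$ and families of at most $k$ candidates in $\mathcal P_b$.*

The proof is in Appendices B and D.3. At every fixed bandwidth, the value in case (C) is half that in case (S). The value in case (M) with $k^2$ candidates equals that in case (S) with $k$.

### 4.3 COMPARISON WITH THE REAL SAMPLE

Appendix D.1 shows that, uniformly over $P_t\in\mathcal P_b$,
$$2nD(P_{t,n}\|P_t)=(1+o_{\mathbb P}(1))\operatorname{tr}A_{P_t}.\tag{3}$$
The comparison with the real sample is thus decided by whether $\Gamma_{P_t}/\operatorname{tr}A_{P_t}$ is below or above one.

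**Corollary 3** *Suppose Assumption 1 holds, $\sigma=0$, and $k=\lfloor\gamma^K\rfloor$ for fixed $\gamma>1$. Let $\gamma^*$ equal $\sqrt{4/3}$, $4/3$, and $\sqrt2$ in cases (S), (M), and (C), respectively.*

*If $\gamma<\gamma^*$, some valid screen of the stated type has loss below $D(P_{t,n}\|P_t)$ with probability tending to one, uniformly over families and targets in $\mathcal P_b$. If $\gamma>\gamma^*$, every such screen has loss above $D(P_{t,n}\|P_t)$ with probability at least $1-\alpha-o(1)$ on some family and target in $\mathcal P_b$.*

Indeed, $\Gamma/K$ tends to $4(1-\gamma^{-2})$, $4(1-\gamma^{-1})$, and $2(1-\gamma^{-2})$ in the three cases. The corollary follows from (3) and Theorems 1 and 2 with $\eta$ small.

**Remark 1 (Subexponential families)** *For $\sigma=0$ and $\sqrt K\ll\log k\ll K$, the optimal value of either loss is asymptotically $4(\log k)/n$ for separate screens and $2(\log k)/n$ for joint screens.*

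## 5 CONCLUSION

Under Assumption 1, no choice of score or calibration lets separate screening pass the limit in case (S). Joint screening does pass it, and cases (M) and (C) give the full extent of the improvement.

The results are asymptotic and worst-case. They do not contradict the source paper's experiments, which use few categories and structured families. Our lower bounds use targets outside the family, and we have not optimized the requirements on $n$ and $N$. Continuous responses are not treated.

## A THE GAUSSIAN MODEL

In Appendices A–C we observe $X\sim\mathcal N(\mu,I_d)$ and screen at most $e^\ell$ candidate means $\mu_\theta$. The divergence in both losses is replaced by $\|\mu_\theta-\mu\|_\Lambda^2$, where $\langle x,y\rangle_\Lambda=\sum_i\lambda_ix_iy_i$. Norms and inner products without a subscript are Euclidean. For fixed $c_0,C_0>0$, we assume
$$0\le\lambda_i\le1,\qquad\operatorname{tr}\Lambda\ge c_0d,\qquad\sqrt d\ll\ell\le C_0d.$$
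Define $\Phi$ by (1), and $\Gamma$ by Table 1 with $\ell$ in place of $\log k$.

Put $\epsilon=(\ell\sqrt d)^{1/2}$, so that $\sqrt d\ll\epsilon\ll\ell$. We write *whp* for "with probability $1-o(1)$, uniformly in the family, $\mu$, and $\Lambda$."

**Water-filling.** The maximizer in (1) at rate $s$ is $u_i=(1-\omega/\lambda_i)_+$, where $\omega\in(0,\max_i\lambda_i]$ solves $\frac12\sum_i\log_+(\lambda_i/\omega)=s$. Hence
$$\Phi(s)=\sum_i(\lambda_i-\omega)_+,\qquad\lambda_i(1-u_i)=\min(\lambda_i,\omega),\qquad\Phi'(s)=2\omega.\tag{4}$$
In particular, $\Phi$ is concave, strictly increasing, and 2-Lipschitz, with $\Phi(0)=0$.

At least $c_0d/2$ eigenvalues are at least $c_0/2$. For $s\le\ell$, it follows that
$$1-u_i\ge\omega\ge(c_0/2)e^{-4C_0/c_0}.\tag{5}$$
Thus $\Gamma\asymp\ell$, and errors of order $\epsilon$ are negligible. Every feasible $u$ has $\sum_iu_i\le2s$, so changing each eigenvalue by at most $\delta$ changes $\Phi(s)$ by at most $2\delta s$.

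**Lemma 4 (Norm test)** *Let $\xi\sim\mathcal N(x,vI_d)$, where $v=O(1)$, and let $|R|=O(d)$. The test $\|\xi\|_\Lambda^2\le v\operatorname{tr}\Lambda+R$ passes whp if $\|x\|_\Lambda^2\le R-\epsilon$ and fails whp if $\|x\|_\Lambda^2\ge R+\epsilon$.*

*Proof of Lemma 4:* The statistic has mean $v\operatorname{tr}\Lambda+\|x\|_\Lambda^2$ and variance at most $2v^2d+4v\|x\|_\Lambda^2$. With $g=\big|\|x\|_\Lambda^2-R\big|\ge\epsilon$, Chebyshev's inequality bounds the error probability by $O((d+g)/g^2)=o(1)$. □

The next lemma is the classical strong converse for Gaussian source coding, in the form we need.

**Lemma 5** *Let $Z\sim\mathcal N(0,I_d)$ and $s\in[0,\ell]$. For any fixed set of at most $e^s$ vectors, whp every vector $v$ in the set satisfies*
$$2\langle Z,v\rangle_\Lambda-\|v\|_\Lambda^2\le\Phi(s)+\epsilon.$$

*Proof of Lemma 5:* Let $H=\sum_i(\lambda_i-\omega)_+Z_i^2$, with $\omega$ taken at rate $s$. Then
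$$\mathbb E\exp\Big\{\frac{2\langle Z,v\rangle_\Lambda-\|v\|_\Lambda^2-H}{2\omega}\Big\}\le e^{-s}.$$
To see this, note that a coordinate with $\lambda_i>\omega$ contributes exactly $\sqrt{\omega/\lambda_i}$. Any other coordinate contributes $\exp\{\lambda_i(\lambda_i-\omega)v_i^2/(2\omega^2)\}\le1$.

Since $\omega\le1$, Markov's inequality and a union bound show that the maximum is at most $H+\epsilon/2$ with probability at least $1-e^{-\epsilon/4}$. Finally, $H$ has mean $\Phi(s)$ and variance at most $2d$. □

## B GAUSSIAN UPPER BOUNDS

### B.1 A Short List or a Nearby Center

Add an independent Brownian bridge to $rX$. This produces a path $Y_r=r\mu+B_r$, $0\le r\le1$, where $B$ is a standard Brownian motion.

**Lemma 6** *Let $t\in(0,1]$ and $s\in[0,\ell]$. From the family and $(Y_r)_{r\le t}$ one can compute a center $c$ and a list $\mathcal L\subseteq\Theta$ with $|\mathcal L|<e^{\ell-s}$ that have the following property. For every $\theta$, if $\mu=\mu_\theta$, then whp*
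$$\theta\in\mathcal L\qquad\text{or}\qquad t\,\|c-\mu_\theta\|_\Lambda^2\le\Phi(s)+\epsilon .$$

*Proof of Lemma 6:* Replacing $Y_r$ by $Y_{tr}/\sqrt t$ and each mean by $\sqrt t$ times itself reduces the claim to $t=1$. Define probability weights on $\Theta$, their mean, and the list by
$$\pi_r(\theta)\propto e^{\langle\mu_\theta,Y_r\rangle-r\|\mu_\theta\|^2/2},\qquad a_r=\sum_\theta\pi_r(\theta)\mu_\theta,\qquad\mathcal L=\{\theta:\pi_1(\theta)>e^{s-\ell}\}.$$
The size bound holds because the weights sum to one.

*Step 1: leaving the list bounds the accumulated error.* Suppose $\mu=\mu_\theta$. Put $x_r=a_r-\mu$ and $E_r=\int_0^r\|x_{r'}\|^2dr'$. Itô's formula gives
$$\log\big(|\Theta|\,\pi_1(\theta)\big)=\tfrac12E_1-\int_0^1\langle x_r,dB_r\rangle .$$
Take $\delta=d^{-1/2}$. The variable $\exp\{\delta\int_0^1\langle x_r,dB_r\rangle-\delta^2E_1/2\}$ has mean at most one. So the stochastic integral is at most $\delta E_1/2+\epsilon/8$ with probability at least $1-e^{-\delta\epsilon/8}=1-o(1)$.

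On this event, $\theta\notin\mathcal L$ implies $(1-\delta)E_1/2\le s+\epsilon/8$. Since $\delta s=o(\epsilon)$, for large $d$ this gives
$$E_1\le\bar E:=2s+\epsilon/3.\tag{6}$$

*Step 2: construction of the center.* Take $u$ and $\omega$ at rate $s$. Put $h_i(r)=1-(1-r)u_i$ and $g_i(r)=u_i/h_i(r)$. Define
$$c_i=\int_0^1\frac{1-u_i}{h_i(r)^2}\Big[h_i(r)a_{r,i}+u_i(Y_{1,i}-Y_{r,i})\Big]dr .$$
The factor before the bracket integrates to one. With $\Delta_r=B_1-B_r$, the bracket equals $\mu_i+h_i(r)\{x_{r,i}+g_i(r)\Delta_{r,i}\}$. Jensen's inequality and $\lambda_i(1-u_i)\le\omega$ give
$$\|c-\mu\|_\Lambda^2\le\omega\sum_i\int_0^1\big(x_{r,i}+g_i(r)\Delta_{r,i}\big)^2dr=\omega E_1+I_1+I_2,$$
where
$$I_1=2\int_0^1\sum_i\omega g_i(r)x_{r,i}\Delta_{r,i}\,dr,\qquad I_2=\sum_i\omega\int_0^1g_i(r)^2\Delta_{r,i}^2\,dr .$$

*Step 3: the two remainders.* We have $\omega g_i(r)\le\omega u_i/(1-u_i)=\lambda_iu_i\le1$. On the event (6), inserting $\mathbf 1\{E_r\le\bar E\}$ does not change $I_1$. Since $\Delta_r$ is independent of the path up to time $r$, the modified integral has second moment at most
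$$4\,\mathbb E\int_0^1\|x_r\|^2\mathbf 1\{E_r\le\bar E\}\,dr\le4\bar E=O(d).$$
It is therefore at most $\epsilon/3$ whp.

The summands of $I_2$ are independent. The $i$th has mean
$$\omega\int_0^1g_i(r)^2(1-r)\,dr=\lambda_iu_i+\omega\log(1-u_i)\le1,$$
and its second moment is at most $3$ by Minkowski's inequality. Hence $I_2\le\Phi(s)-2\omega s+\epsilon/3$ whp. Adding the bounds on $\omega E_1$, $I_1$, and $I_2$ proves the lemma. □

### B.2 Grouping Points in a Ball

For a nonempty $G\subseteq\Theta$, let $\bar\mu_G$ be the mean of its candidates, and put
$$F_G(x)=\frac1{|G|}\sum_{\theta\in G}\|\mu_\theta-x\|_\Lambda^2=\|x-\bar\mu_G\|_\Lambda^2+F_G(\bar\mu_G).\tag{7}$$

**Lemma 7** *Let $R>0$ and let $J\ge1$ be an integer. The candidates with $\|\mu_\theta-c\|_\Lambda^2\le R$ can be partitioned into at most $J+1$ groups so that $F_G(\mu_\theta)\le2(1+1/J)R$ whenever $\theta\in G$.*

*Proof of Lemma 7:* Put $y_\theta=(\Lambda^{1/2}(\mu_\theta-c),\sqrt{R/J})\ne0$. Choose a subset $G$ that maximizes $\|\sum_{\theta\in G}y_\theta\|$, remove it, and repeat.

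Removing or adding one vector cannot increase this norm. The sum therefore has positive inner product with every member of $G$, and negative inner product with every member of a later group. The first property gives $\langle\mu_\theta-c,\bar\mu_G-c\rangle_\Lambda>-R/J$, which implies the bound on $F_G$.

The second gives $\langle\bar\mu_G-c,\bar\mu_{G'}-c\rangle_\Lambda<-R/J$ for distinct groups. If there are $p$ groups, then
$$0\le\Big\|\sum_G(\bar\mu_G-c)\Big\|_\Lambda^2\le pR-p(p-1)R/J,$$
so $p\le J+1$. □

### B.3 The Three Screens

**Proposition 8** *For each case and each fixed $\eta>0$, there is a Gaussian screen of the stated type with two properties. If $\mu=\mu_\theta$, it retains $\theta$ whp. For every $\mu$, whp its loss is at most $(1+\eta)\Gamma$ and all retained candidates satisfy $\|\mu_\theta-\mu\|_\Lambda^2=O(\ell)$.*

*Proof of Proposition 8:* Fix an integer $J$ that is large in terms of $\eta$.

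**Case (S).** Retain $\theta$ if $\|X-\mu_\theta\|_\Lambda^2\le\operatorname{tr}\Lambda+\epsilon$. Lemma 4 shows that a correct candidate is retained whp.

Put $Z=X-\mu$ and $v=(\mu_\theta-\mu)/2$. Whp $\|Z\|_\Lambda^2\ge\operatorname{tr}\Lambda-\epsilon$. Expanding $\|Z-2v\|_\Lambda^2$ and applying Lemma 5 shows that whp every retained candidate satisfies
$$\|v\|_\Lambda^2\le2\langle Z,v\rangle_\Lambda-\|v\|_\Lambda^2+\epsilon\le\Phi(\ell)+2\epsilon .$$
Both losses are then at most $4\Phi(\ell)+8\epsilon$.

**Case (M).** For $0\le j\le J$, set
$$t_j=\frac j{J+1},\qquad R=\frac{2\Phi(\ell/2)}{t_J},\qquad s_j=\max\{s\in[0,\ell]:\Phi(s)\le t_jR\}.$$
Then $s_0=0$, and concavity gives $s_J=\ell$. Put $R'=R+(J+1)\epsilon$.

Let $\mathcal L_0=\Theta$. For $j\ge1$, let $(\mathcal L_j,c_j)$ come from Lemma 6 at $(t_j,s_j)$. In particular, $\mathcal L_J=\varnothing$. The vector
$$X_j=\frac{Y_1-Y_{t_j}}{1-t_j}\sim\mathcal N\Big(\mu,\frac{I_d}{1-t_j}\Big)$$
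is independent of the path up to $t_j$. Retain $\theta$ if, for some $1\le j\le J$, all three of the following hold:

- (a) $\theta\in\mathcal L_{j-1}$;
- (b) $\|X_j-c_j\|_\Lambda^2\le\operatorname{tr}\Lambda/(1-t_j)+R'+\epsilon$;
- (c) $\langle\mu_\theta-X_j,\ \mu_\theta-c_j\rangle_\Lambda\le\epsilon$.

Suppose $\mu=\mu_\theta$. For each fixed $j$, condition on the path up to $t_j$. If $\|c_j-\mu_\theta\|_\Lambda^2\le R'$, then (b) holds whp by Lemma 4. Condition (c) also holds whp, because its left side is centered with variance $O(\ell)$. These implications and Lemma 6 hold whp for all $J$ stages at once. Some stage has $\theta\in\mathcal L_{j-1}\setminus\mathcal L_j$, and there $\|c_j-\mu_\theta\|_\Lambda^2\le R'$. So $\theta$ is retained whp.

Now let $\mu$ be arbitrary and fix $j$. Whp, (b) implies $\|\mu-c_j\|_\Lambda^2\le R'+2\epsilon$. If $\mathcal L_{j-1}$ is nonempty, then $s_{j-1}<\ell$, and so $\Phi(s_{j-1})=t_{j-1}R$. Concavity gives
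$$\Phi(\ell-s_{j-1})\le2\Phi(\ell/2)-\Phi(s_{j-1})=(1-t_j)R .$$
Write $v_\theta=\mu_\theta-c_j$. Conditionally on the path up to $t_j$, apply Lemma 5 to $Z=\sqrt{1-t_j}\,(X_j-\mu)$ and the vectors $\sqrt{1-t_j}\,v_\theta$, $\theta\in\mathcal L_{j-1}$. Whp all these candidates satisfy
$$2\langle X_j-\mu,v_\theta\rangle_\Lambda-\|v_\theta\|_\Lambda^2\le R'.$$
Consequently, whp every candidate retained at stage $j$ satisfies
$$\begin{aligned}\|\mu_\theta-\mu\|_\Lambda^2&=\|\mu-c_j\|_\Lambda^2+2\langle\mu_\theta-X_j,v_\theta\rangle_\Lambda+2\langle X_j-\mu,v_\theta\rangle_\Lambda-\|v_\theta\|_\Lambda^2\\&\le2R'+4\epsilon=4(1+1/J)\Phi(\ell/2)+O(\epsilon).\end{aligned}$$
A union bound over the stages completes this case.

**Case (C).** Apply Lemma 6 with $t=t_J$ and $s=\ell$. The list is empty, so a correct candidate lies whp within squared distance $R=(\Phi(\ell)+\epsilon)/t_J$ of the center. Partition the candidates in this ball by Lemma 7. Retain a whole group $G$ if
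$$F_G(X_J)\le\frac{\operatorname{tr}\Lambda}{1-t_J}+2(1+1/J)R+\epsilon .$$
The groups are independent of $X_J$. By (7) and Lemma 4, the group of a correct candidate is retained whp.

For every $\mu$, whp all retained groups satisfy
$$F_G(\mu)\le2(1+1/J)R+2\epsilon=2(1+1/J)^2\Phi(\ell)+O(\epsilon).$$
The groups are disjoint, so the same bound holds for their union. Each has squared diameter at most $4R$, which gives the $O(\ell)$ bound for individual members. □

## C GAUSSIAN LOWER BOUNDS

### C.1 Two Means That Explain the Same Observation

Let $u\in(0,1)$ and $\rho\in(-1,1)$. Draw $X\sim\mathcal N(0,1/(1-u))$. Independently, draw a centered Gaussian pair $(W,W')$ with variances $u$ and correlation $-\rho$. Set
$$M=uX+W,\qquad V=uX+W'.$$
Both $M$ and $V$ have variance $u/(1-u)$. Computing covariances gives
$$X\mid M\sim\mathcal N(M,1),\qquad X\mid V\sim\mathcal N(V,1),\qquad\mathbb E(M-V)^2=2u(1+\rho).\tag{8}$$
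The correlation $\kappa$ of $M$ and $V$ satisfies $1-\kappa=(1-u)(1+\rho)$. The mutual informations are therefore
$$\begin{gathered}I(V;X)=-\tfrac12\log(1-u),\qquad I(V;M,X)=-\tfrac12\log\{(1-u)(1-\rho^2)\},\\ I(V;X\mid M)=\tfrac12\log\frac{1+\kappa}{1-\rho}\le-\tfrac12\log\frac{1-\rho}2 .\end{gathered}\tag{9}$$
For $u=0$, set $M=V=0$, so that all three informations vanish. From now on, $(M,V,X)$ has independent coordinates of this form, with parameters $(u_i,\rho_i)$.

Let the side information $T$ and the output $O$ be one of $(T,O)=(\varnothing,X)$, $(\varnothing,(M,X))$, or $(M,X)$. Put $\iota=I(V;O\mid T)$ and $k'=\lfloor e^{\iota+\epsilon}\rfloor$. Draw $T$, and then draw $V_1,\dots,V_{k'}$ independently from the law of $V$ given $T$. We compare two ways to generate $O$.

- Under the *null law*, draw $O$ given $T$, independently of the $V_j$.
- Under the *planted law*, choose a uniform index $j^*$ and draw $O$ given $T$ and $V=V_{j^*}$.

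**Lemma 9 (Soft covering)** *The two laws of $(T,V_1,\dots,V_{k'},O)$ have total variation distance $o(1)$.*

*Proof of Lemma 9:* Let $\Xi=p(V\mid T,O)/p(V\mid T)$, computed on the coordinates with $u_i>0$, and let $\Xi_j$ be its value at $V_j$. The likelihood ratio of the planted law to the null law is $k'^{-1}\sum_j\Xi_j$. Under the null law, given $(T,O)$, the $\Xi_j$ are i.i.d. with mean one. Truncating them at $e^{\iota+\epsilon/2}$ gives
$$\mathbb E\Big|\frac1{k'}\sum_j\Xi_j-1\Big|\le\Big(\frac{e^{\iota+\epsilon/2}}{k'}\Big)^{1/2}+2\,\mathbb P(\log\Xi>\iota+\epsilon/2).$$
The last probability refers to the joint law of $(T,V,O)$. Under that law, $\log\Xi-\iota$ is a sum of at most $d$ independent terms, each half the difference of two squared standard normals. Its variance is $O(d)$, so both terms tend to zero. □

### C.2 The Hard Families

**Proposition 10** *Fix a case and $\eta\in(0,1)$. There is a constant $C$ with the following property. Consider Gaussian screens of the stated type that are valid at level $\alpha+o(1)$ on families in $\mathbb B=\{x:\|x\|^2\le Cd\}$. Then some family of at most $e^\ell$ points of $\mathbb B$ and some $\mu\in\mathbb B$ give loss at least $(1-\eta)\Gamma$ with probability at least $1-\alpha-o(1)$.*

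*Proof of Proposition 10:* We construct a random family and take $M$ as the target. Under the null law, $X\sim\mathcal N(M,I_d)$ given the family and $M$. By averaging, it suffices to show that
$$\mathcal E=\{M\in\mathbb B,\ \mathrm{loss}\ge(1-\eta)\Gamma\}$$
has null probability at least $1-\alpha-o(1)$. In each construction the $u_i$ are bounded away from one, by (5) or by definition. For large $C$, both $M$ and $V$ thus lie in $\mathbb B$ whp.

**Case (M).** Let $(\rho_i)$ be the maximizer in (1) at rate $(\ell-\epsilon)/2$, and set $u_i=2\rho_i/(1+\rho_i)$. Then $(1-u_i)(1-\rho_i^2)=(1-\rho_i)^2$. By (8) and (9),
$$I(V;M,X)=\ell-\epsilon,\qquad\mathbb E\|M-V\|_\Lambda^2=4\Phi\big((\ell-\epsilon)/2\big).$$
The squared distance has variance $O(d)$. Take $T=\varnothing$ and $O=(M,X)$, and let the family consist of the $V_j$ that lie in $\mathbb B$.

Under the planted law, $X\sim\mathcal N(V_{j^*},I_d)$ given $j^*$ and all the $V_j$. Validity implies that $V_{j^*}$ is retained with probability at least $1-\alpha-o(1)$. Also, $(M,V_{j^*})$ has the law of $(M,V)$, so their squared distance exceeds $(1-\eta)\Gamma$ whp. This gives the required bound for $\mathcal E$ under the planted law. The event does not involve $j^*$, so Lemma 9 transfers the bound to the null law.

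**Case (S).** Let $(y_i)$ be the maximizer in (1) at rate $\ell-\epsilon$. Set $(u_i,\rho_i)=(1-\eta/2,\ 2y_i-1)$ if $y_i>0$, and $u_i=0$ otherwise. Then
$$I(V;X\mid M)\le\ell-\epsilon,\qquad\mathbb E\|M-V\|_\Lambda^2=4(1-\eta/2)\Phi(\ell-\epsilon).$$
Take $T=M$ and $O=X$. Let the family consist of the $V_j\in\mathbb B$ with $\|V_j-M\|_\Lambda^2\ge(1-\eta)\Gamma$.

Under the planted law, $V_{j^*}$ belongs to the family whp. A separate screen decides on it using only $V_{j^*}$, $X$, and independent seeds. By (8) and validity, it is retained with probability at least $1-\alpha-o(1)$. Both losses are at least $(1-\eta)\Gamma$ whenever anything is retained. Lemma 9 completes this case.

**Case (C).** Round each $\lambda_i$ down to a multiple of $1/J$, for a large fixed $J$. This can only decrease the loss. It changes $\Phi(\ell)$ by at most $2\ell/J$ and keeps the trace at least $c_0d/2$. It therefore suffices to prove the bound $2\Phi(\ell)-O(\epsilon)$ for the rounded eigenvalues.

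Let $u$ be the maximizer in (1) at rate $\ell-J\epsilon$, and let $\rho_i=0$. The coordinates with $u_i>0$ form at most $J$ blocks of equal eigenvalues. Block $g$ has dimension $d_g$, common parameter $u_g$, and information $\iota_g=-\frac12d_g\log(1-u_g)$.

Apply the construction with $T=\varnothing$ and $O=X$ independently in each block. In block $g$, keep the drawn points $v$ for which
$$\big|(1-u_g)\|v\|^2/u_g-d_g\big|\le\epsilon.\tag{10}$$
The family consists of all concatenations of kept points, with zeros in the remaining coordinates. It lies in $\mathbb B$ and has at most $e^\ell$ members.

The planted concatenation belongs to the family whp. By validity and Lemma 9 applied in each block, $\Theta^*$ is nonempty with null probability at least $1-\alpha-o(1)$.

We now work under the null law. For a point $v$ in block $g$,
$$\log\Xi=\iota_g+\frac{(1-u_g)\|v\|^2}{2u_g}-\frac{\|v-u_gX^{(g)}\|^2}{2u_g},$$
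where $X^{(g)}$ is the corresponding block of $X$. Each $\Xi_j$ has mean one, so whp all drawn points have $\log\Xi_j\le\iota_g+2\epsilon$. Together with (10), this gives $\|v-u_gX^{(g)}\|^2\ge u_g(d_g-5\epsilon)$. Writing $uX=(u_iX_i)_i$, whp every candidate satisfies
$$\|\mu_\theta-uX\|_\Lambda^2\ge\Phi(\ell)-O(\epsilon).$$

The target is $M=uX+W$, where $W$ is independent of $X$, the family, and $\Theta^*$. When $\Theta^*\ne\varnothing$, the loss equals
$$F_{\Theta^*}(uX)+\|W\|_\Lambda^2-2\langle\bar\mu_{\Theta^*}-uX,\ W\rangle_\Lambda .$$
Whp, each of the first two terms is at least $\Phi(\ell)-O(\epsilon)$. The third is conditionally centered, and its conditional variance is $O(d)$ whp. The loss is therefore at least $2\Phi(\ell)-O(\epsilon)$ with probability at least $1-\alpha-o(1)$. □

## D PROOFS OF THE MAIN THEOREMS

### D.1 Reduction to the Gaussian Model

**The matrix $A_P$.** Cauchy–Schwarz gives $0\preceq A_P\preceq I$, and direct substitution gives $A_P\sqrt P=\sqrt P$. Let $\sigma>0$ and $P\in\mathcal P_b$. The open balls $\mathcal O_z$ of radius $1/2$ around the points of $\Omega$ are disjoint. Put $a=\int_{\|y\|<1/2}\varphi_\sigma(y)\,dy$. Two applications of Cauchy–Schwarz give
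$$\operatorname{tr}A_P\ge\frac bK\sum_z\frac{a^2}{(P*\varphi_\sigma)(\mathcal O_z)}\ge a^2bK .$$
For $\sigma=0$ the trace is $K$. Hence the spectral assumptions of Appendix A hold.

If $\max_z|P'(z)/P(z)-1|\le\delta\le1/2$, the same ratio bound holds after smoothing. The definition of $A_P$ then gives
$$\|A_{P'}-A_P\|_{\rm op}=O(\delta).\tag{11}$$

**The divergence.** For $n'=(1+o(1))n$, put $\psi(P)=2\sqrt{n'P}\in\mathbb R^K$. If $P\in\mathcal P_b$ and $\|\psi(P')-\psi(P)\|^2=O(K)$, then
$$2nD(P'\|P)=(1+o(1))\,\|\psi(P')-\psi(P)\|_{A_P}^2+O(\sqrt K).\tag{12}$$
Indeed, $P'/P=1+O(K/\sqrt n)=1+O(K^{-1/2})$ uniformly, both before and after smoothing. The linear term in the Taylor expansion of $f$ integrates to zero. Thus $2n'D(P'\|P)=(1+o(1))h^\top A_Ph$, where $h=\sqrt{n'}(P'-P)/\sqrt P$. Coordinatewise,
$$h=\{\psi(P')-\psi(P)\}\,\frac{1+\sqrt{P'/P}}2 .$$
So $h$ is within Euclidean distance $O(1)$ of $\psi(P')-\psi(P)$, which proves (12).

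**The real-sample benchmark.** Chernoff's inequality gives $\max_z|P_{t,n}(z)/P_t(z)-1|=o_{\mathbb P}(1)$. The same expansion therefore applies with $h=\sqrt n(P_{t,n}-P_t)/\sqrt{P_t}$. This is a normalized sum of $n$ i.i.d. centered vectors with covariance $I-\sqrt{P_t}\sqrt{P_t}^{\,\top}$ and squared norm at most $K/b$. Hence $h^\top A_{P_t}h$ has mean $\operatorname{tr}A_{P_t}-1$ and variance at most $2K+K^2/(b^2n)$. This proves (3).

**The observations.** We use Theorem 4 of Brown et al. (2004). Let $\xi$ be Poisson with mean $\nu$, and let $U$ be independent and uniform on $[-1/2,1/2)$. Then the law of $2\operatorname{sgn}(\xi+U)\sqrt{|\xi+U|}$ has squared Hellinger distance at most $C_1/\nu$ from $\mathcal N(2\sqrt\nu,1)$, for a universal constant $C_1$.

The count $\xi$ can be recovered from this variable. Apply the transformation to the independent cell counts of a sample of Poisson size with mean $n'$ from $P\in\mathcal P_b$. It converts that sample to $\mathcal N(\psi(P),I_K)$ and back, with total variation error $O(K/\sqrt n)=o(1)$. Neither conversion depends on $P$.

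### D.2 Proof of the Lower Bounds

*Proof of Theorem 1:* Take $n'=n+n^{3/4}$ and $e=\sqrt{P_0}$. We use the Gaussian model on $e^\perp$, with $d=K-1$, $\ell=\log k$, and $\Lambda$ the restriction of $A_{P_0}$. Removing one eigenvalue changes $\Phi$ by at most one.

For $x$ in the ball $\mathbb B\subset e^\perp$, define a distribution $P_x$ by
$$\psi(P_x)=x+\sqrt{4n'-\|x\|^2}\;e .$$
The right side has squared norm $4n'$ and, for large $K$, positive entries. Uniformly on $\mathbb B$,
$$\|\psi(P_x)-\psi(P_0)-x\|=O(K/\sqrt n),\qquad P_x/P_0=1+O(K^{-1/2}).$$
In particular, $P_x\in\mathcal P_b$.

Given $X\sim\mathcal N(x,I_d)$, append an independent $\mathcal N(2\sqrt{n'},1)$ coordinate along $e$. Convert the result to counts, order the observations randomly, and keep the first $n$. If there are too few, use an arbitrary sample. The result is within $o(1)$ of $P_x^{\otimes n}$ in total variation, uniformly on $\mathbb B$.

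Running the given screen on this sample and the candidates $P_{\mu_\theta}$ yields a Gaussian screen of level $\alpha+o(1)$. It is separate if the given screen is separate. By (11) and (12), uniformly on $\mathbb B$,
$$2nD(P_x\|P_\mu)=(1+o(1))\|x-\mu\|_\Lambda^2+O(\sqrt K),\qquad\Gamma_{P_\mu}=(1+o(1))\Gamma .$$
Apply Proposition 10 with $\eta/2$ and take $P_t=P_\mu$. Replacing the simulated sample by a true one changes probabilities by $o(1)$. Since $\Gamma\gg\sqrt K$, the theorem follows. □

### D.3 Proof of Attainment

*Proof of Theorem 2:* We first define a preliminary retained set $\mathcal C$ from a batch of $n$ observations and a random seed. Put $n_0=\lceil n^{3/4}\rceil$ and $n'=n-2n_0$, and fix a small $\delta>0$.

1. Let $\widehat P$ be the empirical distribution of the first $n_0$ observations. Set $\Lambda=(1-\delta)A_{\widehat P}+\delta I$.
2. Take a Poisson number, with mean $n'$, of the remaining observations. Convert their counts to $X$ as in Appendix D.1.
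3. Let $\mu_\theta=\psi(P^\theta_{s,N})$, where $P^\theta_{s,N}$ is the empirical reference distribution. Run the screen of Proposition 8 with tolerance $\eta/2$ and $\ell=\log k$, in an eigenbasis of $\Lambda$.

If a step is undefined, set $\mathcal C=\varnothing$. The score of the batch for candidate $\theta$ is $\mathbf 1\{\theta\notin\mathcal C\}$. The target batch uses one seed for all candidates, and each calibration batch uses a fresh seed. Apply (2). In case (S), the resulting screen is separate.

*Finite-sample validity.* Suppose $P_t=P_s^\theta$. Given all reference samples, the $m+1$ scores for $\theta$ are i.i.d. Hence
$$1-Q^\theta=\frac{1+\#\{i:S_i^\theta\ge S_t^\theta\}}{m+1}$$
is a valid $p$-value for all $n,N,m$.

*Accuracy of $\mathcal C$.* By Chernoff's inequality and a union bound,
$$\max_\theta\|\mu_\theta-\psi(P_s^\theta)\|^2\le4n\max_{\theta,z}\Big|\frac{P_{s,N}^\theta(z)}{P_s^\theta(z)}-1\Big|^2=O_{\mathbb P}\Big(\frac{nK\log(kK)}N\Big)=O_{\mathbb P}(1/K).$$
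Condition on reference samples for which the left side is at most $K^{-1/2}$. For a batch from any $P\in\mathcal P_b$, whp all steps are defined and $\widehat P/P=1+O(K^{-1/2})$. The vector $X$ is independent of $\widehat P$ and is within $o(1)$ of $\mathcal N(\psi(P),I_K)$ in total variation.

If $P=P_s^\theta$, it is also within $o(1)$ of $\mathcal N(\mu_\theta,I_K)$. By Proposition 8, each calibration score thus equals one with probability at most some $\beta_K\to0$, uniformly in $\theta$.

For the target batch, Proposition 8 and $\Lambda\succeq\delta I$ show that whp every member of $\mathcal C$ has $\|\mu_\theta-\psi(P_t)\|^2=O(K)$. Since $A_{\widehat P}\preceq\Lambda$, equations (11) and (12) give, for these members,
$$2nD(P_s^\theta\|P_t)\le(1+o(1))\|\mu_\theta-\psi(P_t)\|_\Lambda^2+O(\sqrt K).$$
The ordered eigenvalues of $\Lambda$ and $A_{P_t}$ differ by at most $\delta+o(1)$. Their values of $\Gamma$ therefore differ by $O(\delta\log k)$, while $\Gamma_{P_t}\asymp\log k$. For small enough $\delta$, the loss of $\mathcal C$ is at most $(1+\eta)\Gamma_{P_t}/(2n)$ whp.

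*Calibration preserves $\mathcal C$.* A member of $\mathcal C$ has $Q^\theta=0$ and is retained. Any other candidate is retained only if more than $\alpha(m+1)-1$ of its calibration scores equal one. For large $K$, this has probability at most
$$2^m\beta_K^{\alpha m/2}\le e^{-2m}\le k^{-2}.$$
A union bound over the candidates gives $\Theta^*=\mathcal C$ whp, which completes the proof. □
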